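# FEEDBACK CAN HIDE THE MEMORY: PARITY-BASED HARDNESS OF ADAPTIVE KALMAN FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When regression coefficients drift, the right memory in each direction depends on the covariance of the drift. We ask whether a forecaster can efficiently learn to match the Kalman filter that knows this covariance, when the regressors may depend on past targets. With unlimited computation it can: in dimension $d$, the standardized regret over $T$ steps is $O(d^2\log dT)$ for a well-conditioned covariance. Under a standard noisy-parity assumption, we prove that no polynomial-time forecaster can guarantee a comparable bound. For random-walk coefficients, regret $\mathrm{poly}(d)\,T^{1/2-\delta}$ is impossible. For mean-reverting coefficients, regret $\mathrm{poly}(d)\,T^{1-\delta}$ is impossible, even if the Gram matrix of each block of $d^3$ steps is a known multiple of the identity. Both results hold in a correctly specified Gaussian model whose drift covariance is arbitrarily close to the identity. The remaining case is tractable. For random-walk coefficients and regressors that excite every direction in each block of $W$ steps, we give a polynomial-time forecaster with regret $\mathrm{poly}(d,W,\log T)$ under arbitrary feedback.

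## 1 INTRODUCTION

A forecaster that tracks drifting coefficients must decide how quickly each direction forgets. In the Kalman filter, this decision is the matrix $Q$ added to the covariance at every step. The matrix is rarely known, and learning it from the stream is the classical problem of adaptive filtering (Mehra, 1970).

Anonymous (2027) meet this problem when they combine frozen predictors online. Their layer, MELO, uses isotropic inflation, so the Gram spectrum of the regressors sets the ratios between memory lengths and the common scale is hedged. The natural goal behind this design is to predict as well as the filter with the right *matrix*. Their regressors also have a property that will matter here: the base models use lagged targets, so each regressor depends on earlier labels. We call this *feedback*. Can the right memory be learned efficiently under feedback, and does a known Gram spectrum help?

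In general it cannot, unless noisy parities are easy to learn. The obstacle is computational, and it needs neither misspecification nor adversarial labels. A feedback rule that knows nothing about $Q$ can cancel the correlations that would reveal single entries of $Q$, while a product of many entries remains in the optimal forecast. A well-conditioned Gram matrix removes the obstacle for random-walk coefficients, but not for mean-reverting ones.

**Findings.**

- Assuming noisy parities are hard, we separate polynomial-time regret from unrestricted regret for Kalman filtering with an unknown, nearly isotropic drift covariance and known dynamics.
- The separation holds in the random-walk model that underlies covariance inflation. Under mean reversion the lower bound is nearly linear in $T$.
- For random walks with persistent excitation, we give an efficient forecaster with polylogarithmic regret under any feedback.

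| Coefficients | Unlimited computation | Polynomial time | Polynomial time, with excitation |
|---|---|---|---|
| Random walk | $d^2\log dT$ | no $\mathrm{poly}(d)\,T^{1/2-\delta}$ | $\mathrm{poly}(d,W,\log T)$ |
| Mean-reverting | $d^2\log dT$ | no $\mathrm{poly}(d)\,T^{1-\delta}$ | no $\mathrm{poly}(d,W)\,T^{1-\delta}$ |

Table 1: **Worst-case regret under feedback**, for $\frac12I\preceq Q\preceq2I$. The negative entries use Assumption 1.

## 2 RELATED WORK

**Adaptive filtering.** Unknown noise covariances are handled by filter banks (Magill, 1965), innovation correlations (Mehra, 1970), variational updates (de Vilmarest & Wintenberger, 2024) and expert aggregation (Abélès et al., 2024). The closest finite-sample result is that of Kozdoba et al. (2022), who estimate the process and observation variances in dynamic regression for a given regressor sequence. For time-invariant systems, the Kalman predictor can be learned efficiently with polylogarithmic regret under regularity conditions (Tsiamis & Pappas, 2020; Ghai et al., 2020). We show that such guarantees do not extend to observation vectors that depend on the past. Path-length bounds (Anonymous, 2027; Li et al., 2026) do not decide the question, because the coefficient path here has length proportional to $T$.

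**Lower bounds.** The likelihood of a linear covariance model can have many local maxima (Zwiernik et al., 2017), but this does not exclude other forecasters. Loss of identifiability in closed loop (Gustavsson et al., 1977) and the lower bounds of Tsiamis & Pappas (2021) are statistical, whereas prediction in our model is statistically easy. Parities have been planted in discrete hidden Markov models (Mossel & Roch, 2006; Sharan et al., 2018), and we borrow that idea. We know of no earlier computational lower bound for a correctly specified linear Gaussian model whose only unknown is its noise covariance. Our conversion of noisy bits into Gaussian labels follows the reductions of Ma & Wu (2015) in spirit.

**Tools for the upper bound.** We combine a sparsely sampled realized variance (Zhang et al., 2005), the classical idea of one-step correction, and the Vovk–Azoury–Warmuth forecaster (Cesa-Bianchi & Lugosi, 2006). The logarithmic sensitivity of Cholesky factors is also known (Edelman & Mascarenhas, 1995).

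## 3 THE DRIFT MODEL AND ITS HIDDEN SIGNS

Fix a known $\rho\in(0,1]$. Starting from $w_0=0\in\mathbb R^d$,
$$
w_t=\rho w_{t-1}+\eta_t,\qquad y_t=x_t^\top w_t+\xi_t,\qquad \eta_t\sim N(0,Q),\quad \xi_t\sim N(0,1), \tag{1}
$$
with independent noises. The coefficients are a random walk if $\rho=1$ and mean-reverting otherwise. The unknown $Q$ lies in $\mathcal Q_\kappa=\{Q:\kappa^{-1}I\preceq Q\preceq\kappa I\}$, where $\kappa\ge2$.

A *feedback rule* computes $x_t$, with $\|x_t\|\le1$, from $y_1,\dots,y_{t-1}$ and an independent public random seed. The rule has no access to $Q$ and may be known to the forecaster. It is *$W$-exciting* if
$$
\sum_{t=(b-1)W+1}^{bW}x_tx_t^\top\succeq I\qquad\text{for every complete block } b .
$$

The forecaster sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Given the past, $y_t\sim N(\mu_t,S_t)$, where $\mu_t=\mu_t(Q)$ and $S_t\ge1$ come from the Kalman filter with the true $Q$. The *standardized regret* is
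$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\min\Big\{1,\frac{(\hat y_t-\mu_t)^2}{S_t}\Big\}. \tag{2}
$$
It is at most $\mathbb E\sum_t(\hat y_t-\mu_t)^2$, the expected excess squared loss over that filter. Our lower bounds therefore also hold for squared loss.

**The hardness assumption.** For $s\in\{\pm1\}^n$ and $J\subset[n]$, put $\chi_J=\prod_{j\in J}s_j$. A *noisy parity* is a pair $(J,b)$, where $b$ is $\chi_J$ times an independent random sign of mean $\beta$.

**Assumption 1.** *There is $\beta\in(0,1)$ such that the following holds for every integer $p$, along some infinite sequence of $n$. There are $k=o(\sqrt{\log n})$, a law for $s$, and an efficiently samplable law for $k$-element sets $J$, such that no polynomial-time test distinguishes with advantage $1-o(1)$ between $n^p$ noisy parities and the same sets with independent uniform labels.*

Either of two standard conjectures implies this.

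- *Sparse noisy parity* (Feige, 2002; Alekhnovich, 2003). Here $k$ is a sufficiently large constant and $s,J$ are uniform. Known efficient algorithms need about $n^{k/2}$ samples.
- *Ordinary learning parity with noise needs time $2^{\ell^{0.7}}$ on $\ell$ bits.* The best known exponent is of order $\ell/\log\ell$ (Blum et al., 2003). To derive Assumption 1, cut the secret into $k=\lceil q^{0.45}\rceil$ blocks of $q$ bits, and let $s$ list all $n=k2^q$ within-block parities. Each sample is a noisy parity of $k$ of these signs, and $\mathrm{poly}(n)=2^{O(q)}=2^{o(\ell^{0.7})}$.

**The hard covariances.** The state consists of $n$ pairs $(A_j,B_j)$ of vectors in $\mathbb R^{2k}$, so $d=4kn$. For a fixed $\varepsilon\in(0,\frac12]$, let
$$
Q_s=\bigoplus_{j=1}^n\begin{pmatrix}I&\varepsilon s_jI\\ \varepsilon s_jI&I\end{pmatrix}. \tag{3}
$$
Then $\|Q_s-I\|=\varepsilon$. The only unknowns are the signs of $n$ weak correlations.

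## 4 GUARANTEES AND BARRIERS UNDER FEEDBACK

A standard mixture argument gives the statistical benchmark.

**Proposition 1.** *There is a forecaster, of unrestricted running time, with $\mathcal R_T=O(d^2\log(\kappa dT))$ for every feedback rule and every $Q\in\mathcal Q_\kappa$.*

The main result shows that efficient forecasters stay far from it.

**Theorem 2 (Hardness under feedback).** *Suppose Assumption 1 holds. Fix rational $\rho\in(0,1]$ and $\varepsilon\in(0,\frac12]$, and any $C,\delta>0$. Put $\alpha=\frac12$ if $\rho=1$, and $\alpha=1$ if $\rho<1$. No randomized forecaster running in time $\mathrm{poly}(d,T)$ satisfies*
$$
\mathcal R_T\le d^{\,C}\,T^{\alpha-\delta}
$$
*for all large $d$, all $T$, all polynomial-time feedback rules, and all $Q$ with $\|Q-I\|\le\varepsilon$.*

*For $\rho<1$, this remains true when restricted to $d^3$-exciting rules whose block Gram matrices all equal one known multiple of the identity.*

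The forecaster need not estimate $Q$ or run a filter. The theorem covers every polynomial-time implementation of hedged filter banks, variational updates, likelihood maximization and neural predictors. By Lemma A.2, it also applies to the log-loss regret of density forecasts with efficiently computable medians.

**Theorem 3 (Excited random walks are tractable).** *Let $\rho=1$. There is a deterministic polynomial-time forecaster, given $W$ and $\kappa$, such that for every $W$-exciting feedback rule and every $Q\in\mathcal Q_\kappa$, with probability at least $1-1/T$,*
$$
\sum_{t=1}^T(\hat y_t-\mu_t)^2\le\mathrm{poly}(d,W,\kappa,\log T).
$$
*In particular, $\mathcal R_T$ obeys a bound of the same form.*

Under Assumption 1, polynomial dependence on $W$ is necessary. Indeed, appending the $d$ coordinate vectors to a hard random-walk stream gives a single exciting block of length $W=T+d$.

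## 5 WHY IT WORKS

**Feedback cancels a correlation without knowing its sign.** Choose $k$ pairs and read the combinations
$$
B_1+A_2,\quad B_2+A_3,\quad\dots,\quad B_{k-1}+A_k,\quad B_k .
$$
Consecutive readings are correlated through one hidden sign, which fixed regressors would expose. But the conditional mean of the next combination is that sign times a vector that the rule can compute. The rule reads only in directions orthogonal to this vector, so the mean is zero for both signs.

**The parity survives.** The last step reads $A_1$. Its conditional mean has one term for each prefix product $s_1\cdots s_i$. A suitable direction removes every term except the full product. To match the true filter at this step, a forecaster must predict a parity.

**A random walk must be reset without being revealed.** A mean-reverting state forgets an old probe by itself. A random walk does not, and reading both members of a pair in full would expose its sign. The rule therefore reads $A_j$ in full, and reads $B_j$ only orthogonally to the result. After an idle period of length $H$, the information leaked per round is of order $1/H$. Hiding $R$ rounds thus takes about $R^2$ steps, which gives the exponent $\frac12$.

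**Excitation defeats this only for random walks.** Under excitation, a random walk can be located to within a polylogarithmic error whatever the feedback does. Its long increments then give $Q$ to accuracy $t^{-1/4}$. This is just enough to linearize the filter in $Q$, since the squared remainders sum to about $t\cdot(t^{-1/4})^4=1$. A mean-reverting state has no large increments to exploit.

## 6 CONCLUSION

Under feedback, the best memory is statistically cheap to learn but can be computationally out of reach. Subject to Assumption 1, Table 1 decides in all four cases whether efficient polylogarithmic regret is possible.

The lower bounds are conditional and worst-case. They use a constructed rule with precise cancellations, and they do not say that a typical pool of forecasters is hard. We have also not shown that the exponent $\frac12$ is tight for random walks without excitation.

## A PROOFS

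### A.1 SETUP AND NOTATION

Matrix norms are operator norms. In Appendices A.3–A.5, constants may depend on $\rho$ and $\varepsilon$, and $n$ is large.

We write the reduction in exact arithmetic. On a Turing machine, the rule and the forecaster read labels to polynomially many bits, and the cancellations hold up to exponentially small errors. Every label contains unit Gaussian noise, so these errors change the laws below by an exponentially small amount.

**Lemma A.1 (Freezing the regressors).** *Observe a Gaussian vector $g$ through $y_t=f_t^\top g+\xi_t$, where $f_t$ is a function of $y_{<t}$ and the $\xi_t$ are independent standard normals. Then the conditional law of $g$ given $y_{\le t}$, and the joint density at $y_{\le t}$, are those obtained by treating the realized $f_1,\dots,f_t$ as fixed.*

*Proof.* In both cases the joint density of $(g,y_{\le t})$ is $p(g)\prod_{u\le t}\varphi(y_u-f_u^\top g)$, where $\varphi$ is the standard normal density. □

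For frozen regressors, the labels in (1) have covariance $\Sigma(Q)=I+\mathcal K(Q)$. The map $\mathcal K$ is linear and preserves positive semidefiniteness.

### A.2 THE STATISTICAL BENCHMARK

**Lemma A.2.** *If $\hat y$ is a median of a density $q$, then $\min\{1,(\hat y-\mu)^2/S\}\le5\,\mathrm{KL}(N(\mu,S)\,\|\,q)$.*

*Proof.* Put $u=(\hat y-\mu)/\sqrt S$. The probabilities of $(-\infty,\hat y]$ under the two laws differ by $|\Phi(u)-\frac12|\ge0.34\min\{1,|u|\}$. Apply Pinsker's inequality. □

*Proof of Proposition 1.* Round entries to a grid of spacing $1/(\kappa dT)$ and add $I/(2\kappa T)$. This maps $\mathcal Q_\kappa$ onto a finite set $\mathcal N$ with $\log|\mathcal N|=O(d^2\log(\kappa dT))$. The image $Q'$ of $Q$ satisfies $Q\preceq Q'\preceq(1+1/T)Q$.

The same inequalities hold between $\Sigma(Q)$ and $\Sigma(Q')$. By Lemma A.1, the likelihoods satisfy $p_{Q'}\ge e^{-1/2}p_Q$ on every label sequence. The uniform mixture over $\mathcal N$ therefore has divergence at most $\log|\mathcal N|+\frac12$ from the truth. Predict its conditional medians, and use the chain rule and Lemma A.2. □

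### A.3 A PROBE THAT REVEALS ONLY A PARITY

Relabel the pairs of a set $J$ as $1,\dots,k$, and let $E\subset\mathbb R^{2k}$ have dimension $k$. The probe lasts $m=k(k+1)/2+1$ steps. It measures $E$-valued processes $\tilde A_i,\tilde B_i$ with the following properties.

**(C1)** The pairs $(\tilde A_i,\tilde B_i)$ are independent centred Gaussian processes with variances $O(k^3)$. Neither the law of $\tilde A_i$ alone nor that of $\tilde B_i$ alone depends on $s$.

**(C2)** For probe times $t\le t'$,
$$
\mathrm{Cov}(\tilde A_i(t),\tilde B_i(t'))=\mathrm{Cov}(\tilde B_i(t),\tilde A_i(t'))=\varepsilon s_i\rho^{t'-t}K_i(t).
$$
Here $K_i(t)$ is a known operator on $E$, and $\|K_i(t)-hI\|\le h/(2\sqrt k)$ for some $h\ge1$.

**Lemma A.3 (The probe).** *Under (C1)–(C2), there are a number $\theta=e^{-O(k^2)}/\log n\le1/\log n$ and a polynomial-time adaptive choice of $m$ regressors, made without $s$, with these properties.*

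1. *The joint law of the first $m-1$ readings does not depend on $s$ and can be sampled efficiently.*
2. *These readings determine an event of probability greater than $0.31$, on which the probe is called active. On this event the last reading is conditionally $N(\theta\chi_J,\sigma^2)$, where $\sigma^2\in[1,2]$ is computable without $s$. Otherwise the last regressor is zero.*

*Proof.* **Stages.** Put $\tilde A_{k+1}=0$ and $E_1=E$. Stage $i\le k$ has a subspace $E_i$ of dimension $k+1-i$, with orthonormal basis matrix $U_i$. For each column $c$ of $U_i$ in turn, it reads $c^\top(\tilde B_i+\tilde A_{i+1})/\sqrt2$ plus observation noise. Let $Y_i$ be the vector of these readings, and let $t_i$ be the last step of the stage. The final reading $Y_0$ is $c_0^\top\tilde A_1$ plus noise.

Freeze all directions. By (C1), $\Gamma_i=\mathrm{Var}(Y_i)$ does not depend on $s$, and $Y_i,Y_j$ are uncorrelated when $|i-j|>1$. By (C2),
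$$
\mathrm{Cov}(Y_i,Y_{i+1})=s_{i+1}X_i,\qquad X_i=M_iU_{i+1}\,\mathrm{diag}(\rho,\rho^2,\dots),\qquad \mathrm{Cov}(Y_1,Y_0)=s_1M_0c_0 .
$$
For a reading along $c$ at time $t$, the corresponding row of $M_i$ is $\frac\varepsilon2\rho^{t_i-t}c^\top K_{i+1}(t)$. The row of $M_0$ is $\frac{\varepsilon}{\sqrt2}\rho^{t_k+1-t}c^\top K_1(t)$.

The matrix with rows $c^\top K_{i+1}(t)$ is within $h/2$ of $hU_i^\top$, and the same holds for $K_1$ and $U_1$. Hence, whenever $E_{i+1}\subset E_i$,
$$
\sigma_{\min}(X_i)\ge\tfrac\varepsilon4\rho^{2k},\qquad\sigma_{\min}(M_0)\ge\tfrac\varepsilon4\rho^{k^2}. \tag{4}
$$

**Cancelling the means.** The covariance of $(Y_1,\dots,Y_k)$ is block tridiagonal. Its innovations $e_i$ and their covariances $\Lambda_i$ are therefore given by $e_1=Y_1$, $\Lambda_1=\Gamma_1$, and
$$
e_{i+1}=Y_{i+1}-s_{i+1}X_i^\top\Lambda_i^{-1}e_i,\qquad \Lambda_{i+1}=\Gamma_{i+1}-X_i^\top\Lambda_i^{-1}X_i . \tag{5}
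$$
The $\Lambda_i$ do not involve $s$, and $I\preceq\Lambda_i\preceq\mathrm{poly}(k)I$.

After stage $i$, choose $E_{i+1}\subset E_i$ of codimension one and orthogonal to $M_i^\top\Lambda_i^{-1}Y_i$. This choice does not use $s$, and it gives $X_i^\top\Lambda_i^{-1}Y_i=0$. By induction, the realized values satisfy $e_i=Y_i$. By Lemma A.1, $Y_i$ given the earlier stages is $N(0,\Lambda_i)$. This proves part 1.

**Isolating the parity.** Put $z_i=\Lambda_i^{-1/2}e_i$ and $F_i=\Lambda_i^{-1/2}X_i\Lambda_{i+1}^{-1/2}$. The realized values satisfy $F_i^\top z_i=0$, and (4) gives $\sigma_{\min}(F_i)\ge e^{-O(k)}$. With frozen directions, (5) gives
$$
\mathrm{Cov}(z_1,Y_0)=s_1\Lambda_1^{-1/2}M_0c_0,\qquad \mathrm{Cov}(z_{i+1},Y_0)=-s_{i+1}F_i^\top\mathrm{Cov}(z_i,Y_0).
$$
Define backwards
$$
g_k=1,\qquad g_i=-F_i(F_i^\top F_i)^{-1}g_{i+1}.
$$
Then $-F_i^\top g_i=g_{i+1}$ and $g_i^\top z_i=0$ for $i<k$. Also $\|g_1\|\le e^{O(k^2)}$.

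Take $c_0=\lambda M_0^{-1}\Lambda_1^{1/2}g_1$, so that $\mathrm{Cov}(z_i,Y_0)=\lambda s_1\cdots s_i\,g_i$. The conditional mean and variance of $Y_0$ are then
$$
\lambda\sum_{i=1}^k s_1\cdots s_i\,g_i^\top z_i=\lambda\chi_Jz_k,\qquad \sigma^2=\mathrm{Var}(Y_0)-\lambda^2\sum_{i=1}^k\|g_i\|^2 .
$$
Here $\mathrm{Var}(Y_0)$ is the frozen variance, so $\sigma^2$ does not involve $s$. The observation noise gives $\sigma^2\ge1$.

The scalar $z_k$ is standard normal. Call the probe active if $|z_k|\ge1$, and in that case set $\lambda=\theta/z_k$. Otherwise set $\lambda=0$. Choosing $\theta=e^{-C_0k^2}/\log n$ with a large constant $C_0$ ensures $\|c_0\|\le1$ and $\mathrm{Var}(Y_0)\le2$. □

### A.4 REPEATING THE PROBE ON ONE TRAJECTORY

The rule runs $R=n^p$ rounds. Round $r$ probes a fresh random set $J_r$, taken from the public seed. A step is *idle* if $x_t=0$. Let $P_s$ be the law of the transcript (seed, regressors and labels) under $Q_s$.

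**Lemma A.4 (An ideal law).** *There are a polynomial-time rule, with horizon $T\ge R$ satisfying $T^\alpha\le2d^3R$, and laws $\tilde P_s$ with these properties.*

1. *$\mathrm{KL}(P_s\|\tilde P_s)\le1/d$.*
2. *Under $\tilde P_s$, given the past, each probe has the law described in Lemma A.3.*
3. *Under $\tilde P_s$, a polynomial-time sampler that does not know $s$ can generate, in time order, everything except the last readings of active probes.*

*If $\rho<1$, each round lasts $d^3$ steps and has Gram matrix $mI$.*

*Proof for $\rho<1$.* A round begins with $d$ idle steps. It then runs the probe on a fixed subspace $E$, with $\tilde A_i,\tilde B_i$ the projections of $A_i,B_i$ onto $E$.

Let $G\preceq mI$ be the Gram matrix of the probe. It is block diagonal, with nonzero blocks on $\{A_1\}$, $\{B_i,A_{i+1}\}$ and $\{B_k\}$. So it has an orthonormal eigenbasis in which no vector involves both members of a pair. For each such eigenvector $v$, with eigenvalue $\gamma_v$, use the regressor $\sqrt{1-\gamma_v/m}\,v$ exactly $m$ times, each time after $d$ idle steps. The round now has Gram matrix $mI$. Pad it with idle steps to length $d^3$, so that $T=d^3R$.

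Let $\Sigma_\infty=Q_s/(1-\rho^2)$. Define $\tilde P_s$ by redrawing the state from $N(0,\Sigma_\infty)$ at the end of each of these $d$-step idle periods. Then (C1)–(C2) hold with $K_i=hI$ and $h=1/(1-\rho^2)$. Each added regressor $x$ satisfies $x^\top Q_sx=\|x\|^2$, so its label is an independent Gaussian whose variance does not involve $s$. This gives parts 2 and 3.

Under the true law, an idle period takes the state from $w$ to $N(\rho^dw,(1-\rho^{2d})\Sigma_\infty)$, and $\mathbb Eww^\top\preceq\Sigma_\infty$. The expected divergence from $N(0,\Sigma_\infty)$ is therefore at most $-\frac d2\log(1-\rho^{2d})$. There are at most $T=\mathrm{poly}(n)$ such periods. The chain rule and data processing give part 1. □

*Proof for $\rho=1$.* Write $B_j=\varepsilon s_jA_j+\gamma V_j$ with $\gamma=\sqrt{1-\varepsilon^2}$. Then $Z=(A_j,V_j)_{j\le n}$ is a standard Gaussian random walk in $\mathbb R^d$. A round consists of $H=Rd^3$ idle steps, followed by a *window* of $O(k^3)$ steps:

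- (a) Read every coordinate of $A_1,\dots,A_k$, obtaining vectors $\hat a_1,\dots,\hat a_k\in\mathbb R^{2k}$.
- (b) Choose a $k$-dimensional subspace $E$ orthogonal to all the $\hat a_i$, with orthonormal basis matrix $U$. Read each $B_i$ along the columns of $U$, obtaining $\hat b_i\in\mathbb R^k$.
- (c) Stay idle for $h=6k^3$ steps.
- (d) Run the probe on $\tilde A_i=UU^\top(A_i-\hat a_i)$ and $\tilde B_i=UU^\top B_i-U\hat b_i$.

In (d), the rule obtains the probe readings by subtracting known offsets from the labels. The offset of the last reading is zero, because $c_0\perp\hat a_1$. The horizon satisfies $T\le2R^2d^3$.

**A change of variables.** Let $Z_r$ be the value of $Z$ at the start of window $r$, with components $(a_i,v_i)$. Let $\zeta_r$ collect the increments of $Z$ and the observation noises inside that window. Then
$$
\hat a_i=a_i+f_i,\qquad \hat b_i=U^\top(\varepsilon s_ia_i+\gamma v_i)+f_i',
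$$
where $f_i$ depends only on $\zeta_r$, and $f_i'$ only on $\zeta_r$, $U$ and $s$. Define $Z_r'=Z_r+\Delta_r$ by leaving the unselected pairs unchanged and setting
$$
a_i'=a_i+f_i,\qquad v_i'=v_i+\gamma^{-1}U\big(f_i'-\varepsilon s_iU^\top f_i\big).
$$
Since $U^\top\hat a_i=0$, we have $U^\top a_i=-U^\top f_i$. Therefore
$$
\hat a_i=a_i',\qquad\hat b_i=\gamma U^\top v_i'. \tag{6}
$$
So the readings in (a) and (b) are functions of $Z_r'$ that do not involve $s$. The processes $\tilde A_i,\tilde B_i$ consist of increments since those readings, minus observation noise. They depend only on $\zeta_r$, $U$ and $s$.

Define $\tilde P_s$ by computing the transcript from $(Z_r',\zeta_r)_r$ in the same way, but with $(Z_r')$ a random walk with steps $N(0,HI)$, independent of $(\zeta_r)$ and of the seed.

**Part 1.** Let $\omega_r$ be the total increment of $Z$ in window $r$, and put $Z_0'=\omega_0=\Delta_0=0$. Under the true law,
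$$
Z_r'-Z_{r-1}'=\Xi_r+\omega_{r-1}+\Delta_r-\Delta_{r-1},
$$
where $\Xi_r\sim N(0,HI)$ is the increment over the long idle period.

Condition on the seed, all the $\zeta$'s and $Z'_{<r}$. This fixes $\omega_{r-1}$, $\Delta_{r-1}$ and the $A$-part of $\Delta_r$. The $V$-part of $\Delta_r$ is fixed once the $A$-part of $Z_r'$ is revealed. Applying the chain rule first to the $A$-part and then to the $V$-part, round $r$ contributes divergence
$$
\frac1{2H}\,\mathbb E\|\omega_{r-1}+\Delta_r-\Delta_{r-1}\|^2 .
$$
We have $\mathbb E\|\omega_r\|^2=O(dk^3)$. Uniformly over $U$, the norm $\|\Delta_r\|$ is at most $\mathrm{poly}(k)$ times the norm of $\mathrm{poly}(k)$ standard normals. So each contribution is at most $d^2/H$. Their sum is at most $1/d$, and data processing gives part 1.

**Parts 2 and 3.** Under the ideal law, condition on $(Z_r')$. This fixes $U$ and leaves the $\zeta_r$ independent standard Gaussian, so (C1) holds.

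Let $\Pi_{i,u}$ project onto the columns of $U$ along which $B_i$ was read in (b) before step $u$ of the window. All the $A$-readings in (a) precede those in (b). Hence the covariance identity in (C2) holds with $K_i(t)=\sum_{u\le t}\Pi_{i,u}$. Step (c) contributes $hI$ to this sum. Steps (b) and (d) contribute at most $3k^2\le h/(2\sqrt k)$ projections. So (C2) holds, which gives part 2.

The sampler draws $(Z_r')$ itself, computes (6), and uses part 1 of Lemma A.3. Idle labels are standard normal. □

### A.5 PROOF OF THEOREM 2

Suppose a forecaster satisfies the stated bound. Fix an integer $p>(C+4)/\delta$, take $k$ from Assumption 1, and use the rule of Lemma A.4. Since $d=n^{1+o(1)}$ and $\theta=n^{-o(1)}$, for every $s$ we have
$$
\mathcal R_T\le2d^{\,C+3}R^{1-\delta}=o(R\theta^2). \tag{7}
$$

**Small regret predicts parities.** Let $\hat\chi_r\in\{\pm1\}$ be the sign of the forecast for the last reading of probe $r$. A *mistake* is an active round with $\hat\chi_r\ne\chi_{J_r}$.

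At the last reading of an active round, the conditional laws under $P_s$ and $\tilde P_s$ are $N(\mu_t,S_t)$ and $N(\theta\chi_{J_r},\sigma^2)$. Call the round *atypical* if $|\mu_t-\theta\chi_{J_r}|>\theta/2$ or $S_t>8$. Since $\sigma^2\le2$, the two laws then have divergence at least $\theta^2/16$. By the chain rule and Lemma A.4, the expected number of atypical rounds is at most $16/(d\theta^2)$.

Every other mistake contributes at least $\theta^2/32$ to (2). By (7), the expected number of mistakes under $P_s$ is $o(R)$. By Markov's and Pinsker's inequalities, there are $o(R)$ mistakes with probability $1-o(1)$ under $\tilde P_s$ as well.

**Simulation.** Given samples $(J_r,b_r)_{r\le R}$, run the forecaster against the sampler of Lemma A.4. Generate the last reading of an active round as follows.

1. Record $\hat\chi_r$.
2. Draw $u$ as the absolute value of an $N(\theta,\sigma^2)$ variable.
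3. Draw a sign $b'$ with mean $\min\{1,\beta^{-1}\tanh(\theta u/\sigma^2)\}$.
4. Output the label $u\,b_r\,b'$.

For $Y\sim N(\theta\chi,\sigma^2)$, the law of $|Y|$ does not depend on $\chi$, and $\mathbb E[\mathrm{sign}\,Y\mid|Y|=u]=\chi\tanh(\theta u/\sigma^2)$. So if the samples are noisy parities, the output has the correct law unless the minimum in step 3 binds. That requires $u>\beta\log n$, which has probability $n^{-\omega(1)}$. The simulated transcript is therefore within $o(1)$ of $\tilde P_s$ in total variation.

**The test.** Compute $D=\sum_{r\text{ active}}\hat\chi_rb_r$. Both $\hat\chi_r$ and the activity of round $r$ are determined before $b_r$ is used, so Azuma's inequality applies. For noisy parities, with probability $1-o(1)$,
$$
D=\beta\big(\#\text{active rounds}-2\,\#\text{mistakes}\big)+o(R)\ge0.3\,\beta R .
$$
For uniform labels, $D=o(R)$ with probability $1-o(1)$. This polynomial-time test contradicts Assumption 1. The claim about Gram matrices follows from the last sentence of Lemma A.4. □

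### A.6 PROOF OF THEOREM 3

Here $\mathsf P$ denotes a fixed polynomial in $(d,W,\kappa,\log T)$ that may change from line to line.

**The forecaster.** Let $G_b\succeq I$ be the Gram matrix of block $b$. Put $\hat w_0=0$ and $\hat w_b=G_b^{-1}\sum_{t\in\text{block }b}x_ty_t$. Let $o_t=x_t^\top\hat w_b$, where $b$ is the last block completed before step $t$.

Predict $0$ in the first block. For $g=1,2,4,\dots$, the epoch $g^2W<t\le4g^2W$ uses the Frobenius projection $\hat Q$ onto $\mathcal Q_\kappa$ of
$$
\frac1{g^2W}\sum_{l=1}^{g}\big(\hat w_{lg}-\hat w_{(l-1)g}\big)\big(\hat w_{lg}-\hat w_{(l-1)g}\big)^\top .
$$
In this epoch, run a fresh Vovk–Azoury–Warmuth forecaster with targets $y_t-o_t$ and features
$$
\phi_t=\big(\mu_t(\hat Q)-o_t,\ \nabla_Q\mu_t(\hat Q)\big),
$$
and add $o_t$ to its output. Here $\mu_t(\hat Q)$ is the prediction of the Kalman filter with covariance $\hat Q$, run from time $0$. Differentiating its recursion gives the gradient in polynomial time.

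We use the following guarantee (Cesa-Bianchi & Lugosi, 2006, Theorem 11.8). For $q$ features and every $\vartheta\in\mathbb R^q$, the cumulative squared loss of this forecaster exceeds that of $\vartheta^\top\phi_t$ by at most
$$
\|\vartheta\|^2+q\,\max_t(y_t-o_t)^2\,\log\Big(1+\sum_t\|\phi_t\|^2\Big). \tag{8}
$$

**Step 1: a coarse estimate.** With probability at least $1-1/(3T)$, all $|\xi_t|$ and $\|\eta_t\|$ are at most $\mathsf P$. On this event, whatever the feedback does,
$$
\|\hat w_b-w_{bW}\|\le\mathsf P,\qquad|y_t-o_t|\le\mathsf P. \tag{9}
$$
The $g$ increments $w_{lgW}-w_{(l-1)gW}$ are independent $N(0,gWQ)$, because the state does not depend on the regressors. By Gaussian and Bernstein tail bounds, with probability at least $1-1/(3T)$, in every epoch they have norm at most $\mathsf P\sqrt g$ and their normalized second-moment matrix is within $\mathsf P/\sqrt g$ of $Q$. By (9), replacing $w$ with $\hat w$ changes that matrix by at most $\mathsf P/\sqrt g$. Hence
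$$
\tau:=\kappa\|\hat Q-Q\|\le\mathsf P/\sqrt g . \tag{10}
$$

**Step 2: pathwise linearization.** Freeze the regressors and the label vector $y$ up to the end $t_1\le4g^2W$ of the epoch. For $u\in[0,1]$, put $Q_u=\hat Q+u(Q-\hat Q)$. Let $\Sigma(Q_u)=LL^\top$ be the Cholesky factorization, and put $e=L^{-1}y$ and $D=\mathrm{diag}(L)$. The vector of prediction errors is $y-\mu(Q_u)=De$.

The entry $D_{tt}^2$ is the least mean squared error of a linear prediction of $y_t$ in the frozen model. Comparison with the linear prediction $o_t$ gives $\|D\|\le\mathsf P$, and in particular $S_t\le\mathsf P$ always. Next, the least-norm representation of $y$ gives
$$
\|e\|^2=\min_{v_1,\dots,v_{t_1}}\sum_{t\le t_1}\Big[(y_t-x_t^\top v_t)^2+\|Q_u^{-1/2}(v_t-v_{t-1})\|^2\Big]\le\mathsf P\,t_1 ,
$$
where $v_0=0$ and the bound follows by taking $v_t=w_t$.

Let dots denote derivatives in $u$, and put $M=L^{-1}\dot\Sigma L^{-\top}$. Since $\pm(Q-\hat Q)\preceq\tau Q_u$, we have $\|M\|\le\tau$.

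Let $\mathcal T$ keep the strictly lower triangle of a matrix and half its diagonal. The triangle splits into $\lceil\log_2t_1\rceil$ dyadic layers, each of which is a direct sum of submatrices. So $\|\mathcal T(M)\|\le\ell\|M\|$ with $\ell=2+\log_2T$.

Put $N=\mathcal T(M)$. Differentiating $\Sigma=LL^\top$, and using $\ddot\Sigma=0$, gives
$$
\dot L=LN,\qquad\dot e=-Ne,\qquad\dot D=D\,\mathrm{diag}(N),\qquad\dot M=-NM-MN^\top .
$$
Thus $\|N\|\le\ell\tau$ and $\|\dot N\|\le2\ell^2\tau^2$. The second derivative of $De$ therefore has norm at most $8\ell^2\tau^2\|D\|\|e\|$.

Let $r_t=\mu_t(\hat Q)+\langle\nabla_Q\mu_t(\hat Q),Q-\hat Q\rangle-\mu_t(Q)$. Taylor's formula and (10) give
$$
\sum_{t\le t_1}r_t^2\le\mathsf P\,\tau^4t_1\le\mathsf P. \tag{11}
$$
The first-derivative formulas, applied in each coordinate direction and combined with (9), also give $\sum_t\|\phi_t\|^2\le\mathsf PT$. These bounds hold pathwise, so the dependence of $\hat Q$ and the regressors on the labels does not affect them.

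**Step 3: regret.** Take $\vartheta=(1,Q-\hat Q)$ in (8), so that $o_t+\vartheta^\top\phi_t=\mu_t+r_t$. Put $\nu_t=y_t-\mu_t$. Expanding the squares, with sums over the epoch,
$$
\sum(\hat y_t-\mu_t)^2\le\sum r_t^2+2\sum\nu_t(\hat y_t-\mu_t)-2\sum\nu_tr_t+\mathsf P . \tag{12}
$$
Given the past, $\nu_t\sim N(0,S_t)$ with $S_t\le\bar S\le\mathsf P$. For any predictable sequence $v_t$, the exponential supermartingale with parameter $1/(2\bar S)$ gives
$$
2\sum\nu_tv_t\le\tfrac12\sum v_t^2+4\bar S\log(6T^2)
$$
with probability at least $1-1/(6T^2)$. Within the epoch, both $\hat y_t-\mu_t$ and $-r_t$ are predictable. Applying this bound to each, and using (11) and (12), gives $\sum(\hat y_t-\mu_t)^2\le\mathsf P$.

In the first block, $\sum\mu_t^2\le2\|y\|^2+2\|De\|^2\le\mathsf P$ by (9) and the bounds on $\|D\|$ and $\|e\|$. Summing over the $O(\log T)$ epochs proves the high-probability bound. The failure event has probability at most $1/T$, so it adds at most $1$ to $\mathcal R_T$. □
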